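# Multiplier Rules for Nondominated Solutions without a Common Domination Direction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study necessary conditions for nondominated solutions of locally Lipschitz functions with values in $\mathbb R^n$ when the domination structure is discontinuous and its values have no common direction. Suppose that the structure has closed graph and that its values are unions of closed convex cones, taken from a family lying in one closed convex pointed cone. If any $r\le n$ cones of the family have a common nonzero element, then the coderivative multiplier rule holds outside a set of nondominated values of topological dimension at most $n-r$. This intersection condition is also necessary for the bound to hold in all such problems. For $r\ge2$ the exceptional set has zero $(n-1)$-dimensional measure, although its Hausdorff dimension can be arbitrarily close to $n-1$ even when $r=n-1$. For closed-graph structures with nontrivial pointed convex cone values and a finite-dimensional domain space, the conclusions for $r=2$ require no intersection condition. We also prove a coderivative-free rule, valid almost everywhere, for convex domination sets with uniformly overlapping interiors and no closedness assumption. A Nikodym-type example shows that this last rule fails for nonsolid cones.

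**Keywords** Vector optimization · Domination structures · Nondominated solutions · Generalized differentiation · Helly-type conditions · Topological dimension

**Mathematics Subject Classification** 49J52 · 49J53 · 90C29 · 52A35 · 28A75

## 1 Introduction

In the model of Yu [1], every outcome $y$ carries its own domination set $\mathcal D(y)$. An outcome $\bar y$ is nondominated if it lies in none of the sets $y+\mathcal D(y)$ attached to the other feasible outcomes. The basic question about necessary conditions is whether this property forces the existence of multipliers. The results closest to ours are the following.

- Bao and Mordukhovich [2] and Bao [3] derived coderivative conditions from the extremal principle, and Eichfelder and Ha [4] treated Bishop–Phelps cones. As pointed out in [5], these results rest on a nonzero vector common to all domination sets.
- Durea, Strugariu and Tammer [6] used the incompatibility between openness and optimality. They also require a common direction, as does the recent study of approximate solutions [7].
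- Bao, Huerga, Jiménez and Novo [5] allowed nonconvex domination sets with trivial intersection. In place of a common direction they assumed, in their condition (H1′), that the closed cone generated by $\bigcup_x\big(f(x)+\mathcal D(f(x))\big)-\bar y$ is not the whole space.

Condition (H1′) alone puts $\bar y$ on the boundary of this union, whether or not $\bar y$ is nondominated. So it does not tell us what nondominatedness itself implies when the common direction is lost.

We study this question for $n$ criteria by considering all nondominated values together. If the multiplier rule fails at one of them, then the whole nondominated set must be thin near that value. How thin it must be depends on how many domination cones can be intersected at a time. For closed-graph structures built from a family of cones as in the abstract, we prove that

$$\text{any } r \text{ cones share a direction}\iff\text{the rule can fail only on sets of dimension}\le n-r$$

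(Theorems 4.1 and 5.1). In particular, pairwise intersections suffice wherever the nondominated set is a hypersurface. The positive implication also covers nonconic domination sets under a local free-disposal condition. Theorems 4.2 and 4.3 give the two results for convex domination sets described in the abstract. Unlike [5], we work only with finite-dimensional image spaces.

Section 2 collects definitions and tools. Section 3 proves the underlying geometric theorem. Section 4 derives the necessary conditions, and Section 5 examines their sharpness.

## 2 Preliminaries

Throughout, $n\ge2$, $\mathbb B$ is the closed Euclidean unit ball of $\mathbb R^n$, and $\mathcal H^j$ is the $j$-dimensional Hausdorff measure. We write $\dim$ for the topological (covering) dimension, with $\dim\emptyset=-1$, and $\dim_H$ for the Hausdorff dimension. In the phrase "any $r$ sets", repetitions are allowed.

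### 2.1 Optimality Concepts and the Multiplier Rule

**The standing assumptions.** $X$ is an Asplund space, $U\subseteq X$ is open, $f:U\to\mathbb R^n$ is locally Lipschitz, and $\mathcal D:\mathbb R^n\rightrightarrows\mathbb R^n$ satisfies $0\in\mathcal D(y)$ for all $y$.

The set of *nondominated values* is
$$\mathcal N:=\{a\in f(U):\ a\notin y+\mathcal D(y)\ \text{ for all } y\in f(U)\setminus\{a\}\}.$$
These points are called strictly nondominated in [5]. Under the pointedness assumed there, the two notions coincide [5, Proposition 2.1]. Local solutions are covered by shrinking $U$.

We use the limiting normal cone $N$, subdifferential $\partial$ and coderivative $D^*$, and the Fréchet subdifferential $\widehat\partial$; see [8]. Thus $u^*\in D^*\mathcal D(\bar y,0)(y^*)$ means $(u^*,-y^*)\in N((\bar y,0);\operatorname{gph}\mathcal D)$. Moreover, $D^*f(\bar x)(y^*)=\partial\langle y^*,f\rangle(\bar x)$ by [8, Theorem 1.90].

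**Definition 2.1 (multiplier rule and exceptional set).** Let $\bar x\in U$ and $\bar y=f(\bar x)$. The *multiplier rule* holds at $\bar x$ if there is $(u^*,y^*)\ne(0,0)$ such that
$$u^*\in D^*\mathcal D(\bar y,0)(y^*),\qquad 0\in D^*f(\bar x)(y^*+u^*).\tag{M}$$
The *exceptional set* $\mathcal S$ consists of all $a\in\mathcal N$ such that (M) fails at some point of $f^{-1}(a)$.

Suppose that $D^*\mathcal D(\bar y,0)(0)\cap\ker D^*f(\bar x)=\{0\}$. This is condition (H3′) of [5], and it holds when $\mathcal D$ is Lipschitz-like around $(\bar y,0)$. Then (M) forces $y^*\neq0$, and the subdifferential sum rule gives the inclusion studied in [5]:
$$0\in D^*f(\bar x)(y^*)+D^*f(\bar x)\circ D^*\mathcal D(\bar y,0)(y^*).\tag{1}$$

### 2.2 Overlapping Domination Structures

**Definition 2.2 ($r$-overlapping structures).** Let $r\ge1$ be an integer. The structure $\mathcal D$ is *$r$-overlapping at $\bar y$* if there is $\gamma\in(0,1]$ with the following property. For each $\eta>0$ there are $\delta>0$ and nonempty convex sets $B(y,d)\subseteq\mathbb B$, indexed by the pairs $(y,d)\in\operatorname{gph}\mathcal D$ with $\|y-\bar y\|<\delta$ and $\|d\|<\delta$, such that

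- **(O1)** $d+tb\in\mathcal D(y)$ and $\|d+tb\|\ge\gamma t$ for all $b\in B(y,d)$ and $t\in[0,\delta]$;
- **(O2)** any $r$ of the sets $B(y,d)+\eta\mathbb B$ have a common point.

Condition (O1) combines local free disposal with pointedness, and the disposal directions may vary from point to point. Condition (O2) is close to the $r$-lower semicontinuity of Deutsch and Kenderov [9].

**Example 2.1 (unions of cones).** Let $C$ be a closed convex pointed cone, and let $\mathcal K$ be a family of nonzero convex cones contained in $C$. Suppose that each $\mathcal D(y)$ is a union of members of $\mathcal K$ and that any $r$ members have a common nonzero element. Then $\mathcal D$ is $r$-overlapping everywhere.

Indeed, take a linear functional $\ell$ with $\ell(v)\ge\|v\|$ on $C$. Given $d\in\mathcal D(y)$, choose $K\in\mathcal K$ with $d\in K\subseteq\mathcal D(y)$. Then put $B(y,d):=K\cap\{\ell=1\}$ and $\gamma:=1/\|\ell\|$.

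### 2.3 Tools from Dimension Theory

We need two classical facts.

- **(D1)** A subset of a countable union of compact sets of dimension at most $j$ in $\mathbb R^n$ has dimension at most $j$ [10, Chapter III].
- **(D2)** If $Z\subseteq\mathbb R^n$ is compact and $\dim Z=j\ge0$, then every open neighborhood of $Z$ contains an open set $W$ with $H_{n-j}(W,W\setminus Z;\mathbb Z)\ne0$.

Here $H_*$ is singular homology. Fact (D2) combines two theorems. Alexandroff's theorem [11] gives a relatively open set $W\cap Z$ with nonzero compactly supported Čech cohomology in degree $j$. Alexander duality [12, Section 6.9] identifies that group with $H_{n-j}(W,W\setminus Z;\mathbb Z)$.

## 3 Sets Hidden from Overlapping Cones

**Definition 3.1 (hidden sets).** A closed set $S\subseteq\mathbb R^n$ is *$r$-hidden* in an open set $V$ if there are $\varepsilon,\delta>0$ and nonempty convex sets $B_w\subseteq\mathbb B$, $w\in V$, any $r$ of which have a common point, such that
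$$\operatorname{dist}(w+tb,S)\ge2\varepsilon t\qquad\text{for all } w\in V,\ b\in B_w,\ t\in(0,\delta].\tag{2}$$

No regularity of $w\mapsto B_w$ is assumed. The next lemma uses a barycentric construction familiar from approximate selection theory; compare [13].

**Lemma 3.1 (moving polyhedra off a hidden set).** *Let $S$ be $r$-hidden in $V$, let $P$ be a compact polyhedron of dimension at most $r-1$, and let $\varphi:P\to V$ be continuous. For every $t\in(0,\delta]$ there is a continuous map $\psi:P\to\mathbb R^n$ such that*
$$\|\psi(p)-\varphi(p)\|\le t\quad\text{and}\quad\operatorname{dist}(\psi(p),S)\ge\varepsilon t\qquad\text{for all }p\in P.\tag{3}$$

*Proof* Triangulate $P$ so finely that the image of each simplex has diameter at most $\varepsilon t$. A simplex $\sigma$ has at most $r$ vertices, so we can choose a point $b_\sigma$ lying in $B_{\varphi(v)}$ for every vertex $v$ of $\sigma$. Let $\beta:P\to\mathbb B$ take the value $b_\sigma$ at the barycenter of $\sigma$ and be affine on each simplex of the barycentric subdivision. Put $\psi:=\varphi+t\beta$.

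Each $p\in P$ is a convex combination of the barycenters of a chain $\sigma_0\subset\dots\subset\sigma_j$. Let $v$ be a vertex of $\sigma_0$. All the points $b_{\sigma_i}$ lie in the convex set $B_{\varphi(v)}$, and hence so does $\beta(p)$. Since $p,v\in\sigma_j$, we have $\|\varphi(p)-\varphi(v)\|\le\varepsilon t$. Now (2) with $w=\varphi(v)$ gives (3). □

**Theorem 3.1 (size of hidden sets).** *Let $S$ be $r$-hidden in $V$, where $1\le r\le n+1$. Then:*

*(a) $\dim(S\cap V)\le n-r$.*

*(b) $\mathcal H^{n-r+1}(S\cap V\cap M)=0$ for every $C^1$ submanifold $M$ of dimension $n-r+1$.*

*(c) Every compact set $Z\subseteq S\cap V$ is covered by finitely many Lipschitz graphs over hyperplanes. If $r\ge2$, then $\dim_HZ<n-1$.*

*Proof* (a) By (D1), it suffices to consider a nonempty compact set $Z\subseteq S\cap V$. Suppose that $j:=n-\dim Z\le r-1$. By (D2), there is a nonzero class in $H_j(W,W\setminus Z;\mathbb Z)$ for some open $W\subseteq V$. This class comes from a continuous map
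$$\varphi:(P,P_0)\to(W,W\setminus Z),$$
where $(P,P_0)$ is a compact polyhedral pair with $\dim P\le j$.

Apply Lemma 3.1. For small $t$, the linear homotopy from $\varphi$ to $\psi$ maps $P$ into $W$ and $P_0$ into $W\setminus Z$. Since $\psi(P)\subseteq W\setminus Z$, the class is zero, a contradiction.

(b) For $r=n+1$ the set $S\cap V$ is empty by (a). Let $r\le n$ and suppose that the measure is positive. Take a density point of $S\cap V\cap M$ in $M$ that belongs to this set, and translate it to the origin. Then
$$\sup\{\operatorname{dist}(y,S):y\in M,\ \|y\|\le3t\}=o(t).\tag{4}$$
Near the origin, $M$ is the graph of a $C^1$ map $g$ from its tangent space $T$ to $T^\perp$, with $g(0)=0$ and $\nabla g(0)=0$.

Apply Lemma 3.1 to the inclusion of the $(r-1)$-dimensional disc $\Delta:=T^\perp\cap2t\mathbb B$, and write $\psi=(\psi_1,\psi_2)\in T\times T^\perp$. We have $\|\psi_1(z)\|\le t$ and $\|\psi_2(z)-z\|\le t$. Hence, for small $t$, the map
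$$z\mapsto z-\psi_2(z)+g(\psi_1(z))$$
sends $\Delta$ into itself. At a Brouwer fixed point $z$ we have $\psi(z)\in M$ and $\|\psi(z)\|\le3t$. Then (3) contradicts (4).

(c) For $a\in Z$ choose $b_a\in B_a$. By (2), $2\varepsilon\le\|b_a\|\le1$. Split $Z$ into finitely many pieces of diameter at most $2\varepsilon\delta$, on each of which the vectors $b_a$ differ by at most $\varepsilon$. Fix a piece and one of its vectors $b$, and put $e:=b/\|b\|$.

Let $a,a'$ belong to this piece, with $a'-a=\tau e+v$, $\tau>0$ and $v\perp e$. For $t:=\tau/\|b\|\le\delta$, inequality (2) gives
$$2\varepsilon t\le\|a+tb_a-a'\|\le\varepsilon t+\|v\|.$$
Thus $\|v\|\ge\varepsilon\tau$. The piece is therefore the graph, over a bounded set $E\subseteq e^\perp$, of a $(1/\varepsilon)$-Lipschitz function $g$. Extend $g$ to $e^\perp$ with the same constant.

Now let $r\ge2$, $p\in E$ and $a=(p,g(p))$. For all small $t$, uniformly in $p$, the segment $\{a+se:|s|\le(2+1/\varepsilon)t\}$ lies in $V$. Move it by Lemma 3.1. The endpoints of the resulting path lie on opposite sides of the graph of $g$, so the path meets the graph at a point $(p',g(p'))$. By (3),
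$$\|p'-p\|\le t,\qquad\operatorname{dist}(p',E)\ge\frac{\varepsilon t}{1+1/\varepsilon}.$$
Consequently there is an integer $k$ such that, when any sufficiently small cube of $e^\perp$ is divided into $k^{n-1}$ equal subcubes, at least one of them misses $E$. Iterating gives $\dim_HE\le\log(k^{n-1}-1)/\log k<n-1$. □

**Remark 3.1 (segments suffice for $r=2$).** The conclusions for $r=2$ remain valid if $S$ is only $1$-hidden and (3) can be achieved for every line segment in $V$. Parts (b) and (c) use nothing more.

For (a), Lemma 3.1 applied to points settles $j=0$ and shows that $S\cap V$ has empty interior. A relative class of degree one is then represented by a polygonal chain in $W$ with all vertices outside $S$. Move each edge off $S$ with $t$ small, and join the new path to the old endpoints by short segments avoiding $S$. The resulting chain represents the same class and lies in $W\setminus Z$, so the class is zero.

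**Remark 3.2** For a flat set $S$, part (a) reduces to Helly's theorem in a quotient space, in the spirit of Horn's transversal theorem [14]. The passage from empty cones to Lipschitz graphs in (c) is classical; see [15, Chapter 15].

## 4 Necessary Conditions for Nondominated Solutions

Put $F(x):=f(x)+\mathcal D(f(x))$ for $x\in U$. As in [6], the absence of multipliers makes $F$ open. Without a common direction, this need not contradict nondominatedness. It does, however, give a distance estimate for the whole set $\mathcal N$.

**Proposition 4.1 (consequences of the absence of multipliers).** *Let the standing assumptions hold, let $\operatorname{gph}\mathcal D$ be closed, and suppose that (M) fails at $\bar x$. Put $\bar y=f(\bar x)$. There are $\kappa,\rho>0$ and $\mu\in(0,1]$ such that, whenever $\|x-\bar x\|\le\rho$:*

*(i) If $w\in F(x)$ and $w,w'\in\bar y+\rho\mathbb B$, then $w'\in F(x')$ for some $x'$ with $\|x'-x\|\le\kappa\|w'-w\|$.*

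*(ii) If $d\in\mathcal D(f(x))$ and $\|d\|\le\rho$, then $\operatorname{dist}(f(x)+d,\mathcal N)\ge\mu\|d\|$.*

*Proof* We have $\operatorname{gph}F=h^{-1}(\operatorname{gph}\mathcal D)$, where $h(x,w):=(f(x),w-f(x))$. By scalarization,
$$D^*h(\bar x,\bar y)(u^*,-y^*)=\partial\langle u^*+y^*,f\rangle(\bar x)\times\{-y^*\}.$$
Since (M) fails, no nonzero normal to $\operatorname{gph}\mathcal D$ at $(\bar y,0)$ lies in the kernel of this coderivative. The range space of $h$ is finite-dimensional, so the inverse image rule [8, Theorem 3.8] applies.

This rule shows that $0\in D^*F(\bar x,\bar y)(y^*)$ implies both inclusions in (M) for some $u^*$. Hence $y^*=0$. By the coderivative criterion [8, Theorem 4.18], whose compactness assumption is automatic for maps into $\mathbb R^n$, $F$ is metrically regular around $(\bar x,\bar y)$. This gives (i) with some radius $\rho_0$.

Let $L$ be a Lipschitz constant of $f$ near $\bar x$, put $\mu:=1/(1+L\kappa)$, and take $\rho\le\rho_0/(L+2)$ small. Let $w=f(x)+d$ be as in (ii), and let $a\in\mathcal N$. If $\|a-w\|\ge\|d\|$, there is nothing to prove. Otherwise $a,w\in\bar y+\rho_0\mathbb B$, so $a\in F(x')$ for some $x'$ with $\|x'-x\|\le\kappa\|a-w\|$. Since $a$ is nondominated, $f(x')=a$. Therefore
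$$\|d\|\le\|w-a\|+\|f(x')-f(x)\|\le(1+L\kappa)\|w-a\|.\qquad\square$$

We can now prove the main result.

**Theorem 4.1 (necessary conditions for overlapping structures).** *Let the standing assumptions hold, let $\operatorname{gph}\mathcal D$ be closed, and let $1\le r\le n+1$.*

*(i) Let $\mathcal D$ be $r$-overlapping at $\bar y\in\mathcal N$. If $\dim(V\cap\operatorname{cl}\mathcal N)>n-r$ for every open neighborhood $V$ of $\bar y$, then (M) holds at every $\bar x\in f^{-1}(\bar y)$.*

*(ii) Let $\mathcal D$ be $r$-overlapping at every point of $\mathcal N$. Then*
$$\dim\mathcal S\le n-r.$$
*Moreover, $\mathcal S$ meets each $C^1$ submanifold of dimension $n-r+1$ in an $\mathcal H^{n-r+1}$-null set, and it is covered by countably many Lipschitz hypersurfaces. If $r\ge2$, then $\mathcal H^{n-1}(\mathcal S)=0$.*

*Proof* Suppose that (M) fails at $\bar x$ and that $\mathcal D$ is $r$-overlapping at $\bar y=f(\bar x)$. We show that $\operatorname{cl}\mathcal N$ is $r$-hidden in a neighborhood of $\bar y$.

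Take $\kappa,\rho,\mu$ from Proposition 4.1. Apply Definition 2.2 with $\eta:=\mu\gamma/2$ to obtain $\delta_0$ and the sets $B(y,d)$. Put $\delta:=\min\{\delta_0,\rho/2\}$. Since $\bar y\in F(\bar x)$, Proposition 4.1(i) provides an open ball $V$ centered at $\bar y$ in which each point has a representation
$$w=f(x)+d,\quad d\in\mathcal D(f(x)),\quad\|x-\bar x\|\le\rho,\quad\|f(x)-\bar y\|<\delta,\quad\|d\|<\delta.$$
Fix one such representation for each $w\in V$, and put
$$B_w:=\big(B(f(x),d)+\eta\mathbb B\big)\cap\mathbb B.$$
Any $r$ of these convex sets intersect: project the point given by (O2) onto $\mathbb B$, and use that the projection is nonexpansive.

For $b\in B(f(x),d)$ and $t\in(0,\delta]$, condition (O1) and Proposition 4.1(ii) yield
$$\operatorname{dist}(w+tb,\mathcal N)\ge\mu\|d+tb\|\ge\mu\gamma t.\tag{5}$$
Hence (2) holds for $S=\operatorname{cl}\mathcal N$ with $\varepsilon:=\mu\gamma/4$.

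Assertion (i) now follows from Theorem 3.1(a). For (ii), the Lindelöf property shows that countably many of the sets $V\cap\operatorname{cl}\mathcal N$ cover $\mathcal S$. Each is a countable union of compact sets, so Theorem 3.1 and (D1) complete the proof. □

For convex cones, closedness of the graph can take the place of pairwise overlap.

**Theorem 4.2 (necessary conditions for convex cones).** *Let the standing assumptions hold with $X$ finite-dimensional. Suppose that $\operatorname{gph}\mathcal D$ is closed and that each $\mathcal D(y)$ is a pointed convex cone different from $\{0\}$. Then $\dim\mathcal S\le n-2$ and $\mathcal H^{n-1}(\mathcal S)=0$.*

*Proof* Let (M) fail at $\bar x$, and put $\bar y=f(\bar x)$. Choose a linear functional $\ell$ with $\ell(v)\ge2\|v\|$ on $\mathcal D(\bar y)$. Since the graph is closed, $\ell(v)\ge\|v\|$ on $\mathcal D(y)$ for all $y$ near $\bar y$. For such $y$, the sets
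$$B(y):=\mathcal D(y)\cap\{\ell=1\}\subseteq\mathbb B$$
are nonempty, compact and convex, and they depend upper semicontinuously on $y$. They satisfy (O1) with $\gamma=1/\|\ell\|$.

By the preceding proof, $\operatorname{cl}\mathcal N$ is $1$-hidden in a small ball $V$ centered at $\bar y$, with $\varepsilon=\mu\gamma/4$. In view of Remark 3.1 and the same covering argument, it remains to obtain (3) for a segment $\varphi:[0,1]\to V$.

By Proposition 4.1(i), choose $x_0$ with $\varphi(0)\in F(x_0)$ and $\|x_0-\bar x\|\le\kappa\|\varphi(0)-\bar y\|$. For an integer $k$, choose successively $x_1,\dots,x_k$ with
$$\varphi(i/k)\in F(x_i),\qquad\|x_i-x_{i-1}\|\le\kappa\|\varphi(1)-\varphi(0)\|/k.$$
This is possible for small $V$, because each $\|x_i-\bar x\|$ is at most $3\kappa$ times the radius of $V$. Let $k\to\infty$. The Arzelà–Ascoli theorem and the local closedness of $\operatorname{gph}F$ give a continuous path $x(\cdot)$ with $\varphi(s)\in F(x(s))$ for all $s$. Put $B^s:=B(f(x(s)))$. If $V$ is small enough, (5) gives
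$$\operatorname{dist}(\varphi(s)+tb,\mathcal N)\ge4\varepsilon t\qquad(b\in B^s,\ 0<t\le\delta).$$

Fix $t$. Each $s$ has a neighborhood $I_s$ such that $\|\varphi(s')-\varphi(s)\|\le\varepsilon t$ and $B^{s'}\subseteq B^s+\varepsilon\mathbb B$ for $s'\in I_s$. Take a partition $(s_i)$ of $[0,1]$ each of whose closed subintervals lies in some $I_s$. Choose $\beta(s_i)\in B^{s_i}$ and interpolate linearly. On a subinterval contained in $I_s$, convexity gives $\beta(\cdot)\in B^s+\varepsilon\mathbb B$. Thus $\psi:=\varphi+t\beta$ stays at distance at least $2\varepsilon t$ from $\mathcal N$ and satisfies (3). □

For a very irregular structure, the coderivative of $\mathcal D$ can be large, and (M) then says little. The next rule does not involve that coderivative and needs neither closedness nor measurability of $\mathcal D$.

**Theorem 4.3 (coderivative-free necessary conditions).** *Let the standing assumptions hold. Let $\mathcal N_0$ be the set of all $\bar y\in\mathcal N$ such that $\mathcal D(\bar y)$ is convex and the following condition holds.*

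*(O3) There are $\varepsilon\in(0,1)$ and $\delta>0$ such that, for each $y\in f(U)$ with $\|y-\bar y\|<\delta$, some unit vector $k$ satisfies $t(k+\varepsilon\mathbb B)\subseteq\mathcal D(y)\cap\mathcal D(\bar y)$ for all $t\in(0,\delta]$.*

*Then, for $\mathcal H^{n-1}$-almost every $\bar y\in\mathcal N_0$, there is $y^*\neq0$ such that*
$$\langle y^*,d\rangle\ge0\ \text{ for all }d\in\mathcal D(\bar y),\qquad 0\in\widehat\partial\langle y^*,f\rangle(\bar x)\ \text{ for all }\bar x\in f^{-1}(\bar y).$$

*Proof* Taking $y=\bar y$ in (O3) gives $\operatorname{dist}(\bar y+tk,\mathcal N)\ge\varepsilon t$ for $t\in(0,\delta]$. Sort the points of $\mathcal N_0$ by rational lower bounds for $\varepsilon$ and $\delta$. The first part of the proof of Theorem 3.1(c) then covers $\mathcal N_0$ by countably many Lipschitz graphs. Apply Rademacher's theorem and the Lebesgue density theorem for outer measure. For almost every $\bar y\in\mathcal N_0$, they give a hyperplane $T$ through the origin with
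$$\operatorname{dist}(\bar y+tv,\mathcal N)=o(t)\quad\text{as }t\downarrow0,\qquad v\in T.\tag{6}$$

Fix such a point $\bar y$. If $T$ met $\operatorname{int}\mathcal D(\bar y)$, it would do so at a nonzero vector $v$. By convexity, $tv+o(t)\in\mathcal D(\bar y)\setminus\{0\}$ for small $t$, and by (6) the point $\bar y$ would dominate another point of $\mathcal N$. Hence $T$ has a unit normal $y^*$ that is nonnegative on the solid convex set $\mathcal D(\bar y)$.

Suppose that $y_j=\bar y+t_jv_j\in f(U)$, where $t_j\downarrow0$, $v_j\to v$ and $\langle y^*,v\rangle<0$. Let $k_j$ correspond to $y_j$ in (O3). We may assume that $k_j\to k$. Since $\langle y^*,k_j\rangle\ge\varepsilon$, there is $s>0$ with $v+sk\in T$. By (6), there are $a_j\in\mathcal N$ with $a_j=\bar y+t_j(v+sk)+o(t_j)$. For large $j$,
$$a_j-y_j=st_j\big(k_j+o(1)\big)\in\mathcal D(y_j)\setminus\{0\},$$
which contradicts $a_j\in\mathcal N$.

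Therefore $\langle y^*,y-\bar y\rangle\ge-o(\|y-\bar y\|)$ on $f(U)$. Since $f$ is locally Lipschitz, the conclusion follows. □

**Remark 4.1 (comparisons with existing results).**

(1) Assume pointedness and condition (H1) of [5], so that a ball $k+\eta\mathbb B$ with $\eta<\|k\|$ lies in the convex common domination set. Then $\mathcal D$ is $r$-overlapping at $\bar y$ for every $r$, with $B(y,d)=\{k/\|k\|\}$. Indeed, free disposal is part of (H1), and $\|d+tk\|<\eta t$ with $t\le1$ would give $0\ne-d\in\mathcal D(\bar y)$, contrary to pointedness. Thus the case of a common direction corresponds to $r=n+1$ in Theorem 4.1(i), where the dimension hypothesis is automatic.

(2) None of Theorems 4.1–4.3 assumes (H1′) or lower semicontinuity of $\mathcal D$. Theorems 4.1 and 4.2 do not require solid domination sets.

(3) In Theorem 4.3 the direction $k$ may depend on $y$. The multiplier is nevertheless nonnegative on all of $\mathcal D(\bar y)$.

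**Example 4.1** Let $n=3$ and $K_i:=\{v\in\mathbb R^3_+:v_i=0\}$. These three cones have trivial intersection, but any two share a coordinate ray. Given any closed cover $\Omega_1,\Omega_2,\Omega_3$ of $\mathbb R^3$, put $\mathcal D(y):=\bigcup\{K_i:y\in\Omega_i\}$. For every locally Lipschitz $f$, Theorem 4.1 gives $\dim\mathcal S\le1$ and $\mathcal H^2(\mathcal S)=0$. By Theorem 5.1 below, $\mathcal S$ can contain a line.

## 5 Sharpness of the Necessary Conditions

The first two constructions rely on the following lemma. An open cone means an open set invariant under multiplication by positive scalars.

**Lemma 5.1 (realization of exceptional sets).** *Let $\ell$ be a linear functional, and let $B_1,\dots,B_s$ be nonempty compact convex subsets of $\{\ell=1\}$. Let $O_j\supseteq B_j$ be open convex cones, and let $S\subseteq\mathbb R^n$ satisfy*
$$\bigcap_{j=1}^s(S-O_j)=\emptyset.\tag{7}$$
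*Then there is a closed-graph structure, whose values are unions of the cones $K_j:=\operatorname{cone}B_j$, such that $S\subseteq\mathcal S$ when $f$ is the identity of $\mathbb R^n$.*

*Proof* The sets $\Omega_j:=\mathbb R^n\setminus(S-O_j)$ are closed, cover $\mathbb R^n$, and satisfy $\Omega_j+O_j\subseteq\Omega_j$. Define $\mathcal D$ by $\operatorname{gph}\mathcal D:=\bigcup_j\Omega_j\times K_j$. Since $K_j\setminus\{0\}\subseteq O_j$, we have $S\subseteq\mathcal N$.

For the identity, (M) says that $(u^*,u^*)\in N((\bar y,0);\operatorname{gph}\mathcal D)$ for some $u^*\ne0$. Let $(u_i,v_i)\to(u^*,u^*)$ be Fréchet normals at points $(y_i,d_i)$ of the graph. If $d_i=0$ infinitely often, then $u^*=0$, because the graph contains $\mathbb R^n\times\{0\}$.

Otherwise, pass to a subsequence with $(y_i,d_i)\in\Omega_j\times K_j$ for a fixed $j$ and with $d_i/\ell(d_i)\to b\in B_j$. Varying $y_i$ along $O_j$ shows that $u_i$ is nonpositive on $O_j$. Varying $d_i$ along its own ray gives $\langle v_i,d_i\rangle=0$. In the limit, $u^*$ is nonpositive on the open set $O_j$ and vanishes at $b\in O_j$. Hence $u^*=0$, and (M) fails everywhere. □

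**Theorem 5.1 (characterization of the dimension bound).** *Let $\mathcal K$ be a nonempty family of nonzero closed convex cones contained in a closed convex pointed cone $C$, and let $1\le r\le n$. The following are equivalent.*

*(i) Any $r$ members of $\mathcal K$ have a common nonzero element.*

*(ii) $\dim\mathcal S\le n-r$ for every problem satisfying the standing assumptions in which $\operatorname{gph}\mathcal D$ is closed and each $\mathcal D(y)$ is a union of members of $\mathcal K$.*

*If (i) fails, there is such a problem, with $f$ the identity, for which $\mathcal S$ contains a linear subspace of dimension $n-r+1$.*

*Proof* Example 2.1 and Theorem 4.1 show that (i) implies (ii).

Suppose that $K_1\cap\dots\cap K_r=\{0\}$, and take $\ell$ as in Example 2.1. The compact bases $B_j:=K_j\cap\{\ell=1\}$ have empty intersection. So do the open convex cones $O_j$ generated by sufficiently small convex neighborhoods of these bases in $\{\ell=1\}$.

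Separating $O_1\times\dots\times O_r$ from the diagonal gives vectors $p_j$, not all zero, such that $\sum_jp_j=0$ and $p_j$ is nonnegative on $O_j$. The subspace $S:=\{p_1,\dots,p_r\}^\perp$ has dimension at least $n-r+1$. If $y\in S-O_j$ for every $j$, then $\langle p_j,y\rangle\le0$, with strict inequality whenever $p_j\neq0$. This contradicts $\sum_jp_j=0$. Thus (7) holds, and Lemma 5.1 applies. □

These examples are pointed and satisfy conditions (H2)–(H4) of [5], yet (1) has no nonzero solution $y^*$. If (i) holds with $r=n$, Helly's theorem in $\{\ell=1\}$ gives a common direction, and then $\mathcal S=\emptyset$. So $r=n-1$ is the largest possible overlap for such a family without a common direction. Even in that case, the bound does not extend to Hausdorff dimension.

**Theorem 5.2 (fractal exceptional sets).** *Let $n\ge3$ and $\alpha<n-1$. There are finitely many solid closed convex cones, contained in one closed convex pointed cone, any $n-1$ of which have a common nonzero element, and a closed-graph structure whose values are unions of them, such that $\dim_H\mathcal S>\alpha$ when $f$ is the identity.*

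*Proof* We use the standard device of restricting digits. Put $m:=n-1$. For a large integer $q$, let
$$M:=2^q,\qquad s:=q+m,\qquad P:=\Big\lfloor\frac{M}{2^{m+3}ms^{m-1}}\Big\rfloor,\qquad\varepsilon:=\frac1{2^{m+3}M}.$$
Let $E$ consist of the numbers $\sum_{i\ge1}e_iM^{-i}$ with $e_i\in\{0,\dots,P-1\}$, and put $S:=E^m\times\{0\}$. This self-similar set has Hausdorff dimension $m\log P/\log M$, which exceeds $\alpha$ for large $q$. For every integer $k$, each element of $M^kE$ is within $P/M$ of an integer.

For $1\le j\le s$ and $v=(v_0,\dots,v_{m-1})\in\mathbb R^m$, define
$$\lambda_j(v):=\sum_{i=0}^{m-1}j^iv_i,\qquad c_j:=(-2)^m2^{-j},$$
$$B_j:=\{(v,1):|\lambda_j(v)-c_j|\le\varepsilon/2,\ \|v\|\le R\},\qquad O_j:=\{(v,\tau):|\lambda_j(v)-c_j\tau|<\varepsilon\tau\}.$$
Any $m$ distinct equations $\lambda_j(v)=c_j$ form a Vandermonde system. Hence, for large $R$, any $m$ of the sets $B_j$ intersect, and the cones that they generate are solid. By Lemma 5.1, it remains to verify (7).

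Suppose that $(x,-t)\in S-O_j$ for all $j$. Then $t>0$, and there are $a_j\in E^m$ with
$$|\lambda_j(a_j)-\lambda_j(x)-tc_j|<\varepsilon t.$$
Take the $m$th forward difference in $j$. It annihilates $\lambda_j(x)$ and sends $c_j$ to $2^{-j}$. Thus, for $1\le j\le q$,
$$\Big|\sum_{i=0}^m(-1)^{m-i}\binom mi\lambda_{j+i}(a_{j+i})-t2^{-j}\Big|<2^m\varepsilon t.\tag{8}$$
Choose $k\in\mathbb Z$ with $u:=M^kt\in(1/2,M/2]$, and then $j\in\{1,\dots,q\}$ with $u2^{-j}\in(1/4,1/2]$. Multiplying (8) by $M^k$ gives
$$\operatorname{dist}(u2^{-j},\mathbb Z)\le2^m\big(ms^{m-1}P/M+\varepsilon M\big)\le1/4,$$
a contradiction. □

Finally, we show that the interiority in (O3) cannot be replaced by intersections of any order below $n$. We start from a planar Nikodym set, that is, a null set containing, for every $y\in\mathbb R^2$, a line through $y$ with $y$ removed; see [16, Section 5]. Nikodym sets for hyperplanes go back to Falconer [17]. Our additional task is to make the cones intersect.

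**Lemma 5.2** *Let $R>\rho>0$ and $\theta>0$. There is a finite set $\Sigma\subseteq\mathbb R$ with the following property. For every integer $k\ge1$, there are an open set $W\subseteq\mathbb R^2$ of area less than $\theta$ and compact sets $Z_a$, $a\in\Sigma$, covering $[-R,R]^2$, such that*
$$Z_a+(\tau,a\tau/k)\subseteq W\qquad\text{whenever }\rho\le|\tau|\le R.$$

*Proof* Choose a point $o$ outside a planar Nikodym set. None of the lines attached to other points passes through $o$. Apply a projective transformation sending $o$ to the vertical point at infinity, followed by a translation moving the image of the old line at infinity off the square. After adding that line, we obtain a null set containing a nonvertical punctured line through every point of the square.

Enclose this null set in an open set $W$ of area less than $\theta$. By compactness of $\{\rho\le|\tau|\le R\}$, the slope belonging to a point works on a compact neighborhood of that point. A finite subcover proves the case $k=1$.

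For general $k$, cover the square by $k$ vertical translates of its image under $(u,z)\mapsto(u,z/k)$. Take the unions of the corresponding images of $W$ and of each $Z_a$. □

**Theorem 5.3 (almost every point can be nondominated).** *Let $n\ge3$, and let $f$ be the identity on $U=(0,1)^n$. There is a structure whose values are closed convex cones of dimension $n-1$, contained in one closed convex pointed cone, such that any $n-1$ of them have a common nonzero element and Lebesgue almost every point of $U$ is nondominated.*

*Proof* Put $\nu:=n-2$ and $Q:=[0,1]^n$. Using coefficients, identify $\mathbb R^n$ with $\Pi\times\mathbb R$, where $\Pi$ is the space of polynomials of degree at most $\nu$. Let $G$ be a bounded, convex, relatively open set of monic polynomials of degree $\nu$ containing all those whose roots all lie in $[0,1]$. For $p\in\Pi^*$ put
$$K_p:=\{(v,p(v)):v\in\operatorname{cone}(\operatorname{cl}G)\}.$$
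These cones have dimension $n-1$, and for $\|p\|\le1$ they lie in one closed convex pointed cone.

*Step 1: preserving intersections.* Let $\mathcal P\subseteq\Pi^*$ be finite, and let $T\subseteq[0,1]$ be nonempty and compact. Call $(\mathcal P,T)$ *admissible* if the following holds. For $0\le j\le\nu$, distinct $p_0,\dots,p_j\in\mathcal P$ and arbitrary nodes $s_1,\dots,s_{\nu-j}\in T$, exactly one monic polynomial $v$ of degree $\nu$ satisfies
$$p_0(v)=\dots=p_j(v),\qquad\prod_i(s-s_i)\ \text{ divides }v(s),\tag{9}$$
and this polynomial lies in $G$. The pair $(\{0\},[0,1])$ is admissible.

Expressing divisibility through divided differences makes (9) a square linear system for the $\nu$ lower coefficients of $v$. Its entries are continuous in the functionals and the nodes. Having a unique solution, lying in $G$, is an open condition on such systems.

Let $(\mathcal P,T)$ be admissible, $p\in\mathcal P$ and $s_0\in T$. Let $T'\subseteq T\setminus\{s_0\}$ be nonempty and compact, and let $\Sigma\subseteq\mathbb R$ be finite. Replace $p$ by the distinct functionals
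$$q_a(v):=p(v)+\frac1{k\eta}\int_{s_0}^{s_0+\eta a}v(s)\,ds,\qquad a\in\Sigma.\tag{10}$$
We claim that the new set, paired with $T'$, is admissible whenever $1/k$ and $\eta>0$ are small enough.

Only systems involving some of the new functionals need checking. Suppose that a system involves exactly $q_{a_0},\dots,q_{a_i}$ among them. These agree at $v$ precisely when a primitive of $v$ takes equal values at $s_0+\eta a_0,\dots,s_0+\eta a_i$. Equivalently, its successive divided differences of orders $1,\dots,i$ vanish. As $\eta\to0$, these equations tend to the equations saying that $(s-s_0)^i$ divides $v$. Also, $q_{a_0}\to p$ as $k\to\infty$, uniformly in $\eta\le1$.

Since $s_0\notin T'$, the limiting system is equivalent to a system (9) for $(\mathcal P,T)$, with $p$ replacing the new functionals and with $i$ additional nodes equal to $s_0$. Openness and the compactness of $T'$ prove the claim.

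*Step 2: iteration.* Fix $\nu+1$ disjoint nondegenerate closed intervals in $[0,1]$, and list them periodically as $J_1,J_2,\dots$. We construct admissible pairs $(\mathcal P_g,T_g)$, compact sets $Q_p$ ($p\in\mathcal P_g$) covering $Q$, and numbers $\delta_g>0$. Each $T_g$ will contain a nondegenerate subinterval of every $J_i$. Start with $\mathcal P_0=\{0\}$, $T_0=[0,1]$, $Q_0=Q$ and $\delta_0=1$.

At stage $g\ge1$, treat the elements $p\in\mathcal P_{g-1}$ one at a time. Choose $s_p\in J_g$ in the current node set. Remove from that set an open interval around $s_p$, so short that a nondegenerate subinterval of every $J_i$ remains. Define
$$\pi_p(v,z):=(v(s_p),\,z-p(v)).$$
Take $R\ge n$ with $\pi_p(Q)\subseteq[-R,R]^2$. Lemma 5.2, with $\rho=1/g$ and $\theta=2^{-g}/|\mathcal P_{g-1}|$, gives a set $\Sigma$. Choose $k$ so large that, for all small $\eta$, Step 1 applies with $s_0=s_p$ and $\|q_a-p\|\le\delta_{g-1}/2$. Let $W_p$ and $Z_a$ be the sets given by the lemma for this $k$.

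Let $y\in Q_p\cap\pi_p^{-1}(Z_a)$, and let $v$ have coefficients in $[-1,1]$ with $|v(s_p)|\ge1/g$. Then
$$\pi_p\big(y+(v,q(v))\big)\in W_p\tag{11}$$
holds for the functional $q(v)=p(v)+av(s_p)/k$. By compactness, (11) holds, for all these $y$ and $v$, for every $q$ in a neighborhood of this functional. The functional $q_a$ from (10) converges to it as $\eta\to0$. Fix $\eta$ so small that each $q_a$ is interior to its neighborhood. Replace $p$ by its *children* $q_a$, and put $Q_{q_a}:=Q_p\cap\pi_p^{-1}(Z_a)$.

After all $p$ have been treated, choose $\delta_g\le\delta_{g-1}/2$ so that (11) remains valid whenever $\|q-q_a\|\le\delta_g$. By Fubini's theorem, integrating first in $z$ and the constant coefficient of $v$, the set
$$E_g:=Q\cap\bigcup_{p\in\mathcal P_{g-1}}\pi_p^{-1}(W_p)$$
has measure at most $2^{-g}$.

*Step 3: the limit.* For $y\in Q$, choose successive children $p_y^g\in\mathcal P_g$ with $y\in Q_{p_y^g}$. They converge to a functional $p_y$ with $\|p_y-p_y^g\|\le\delta_g$ for all $g\ge0$. Put $\mathcal D(y):=K_{p_y}$, and use any one of these cones outside $Q$.

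Given $n-1=\nu+1$ points of $Q$, admissibility shows that their functionals at stage $g$ agree at some $v_g\in G$. The limit functionals agree at any cluster point $v\in\operatorname{cl}G$ of $(v_g)$. The corresponding cones therefore share a nonzero element.

Finally, suppose that $y'=y+(v,p_y(v))\in Q$ with $y\in Q$ and $v\ne0$. The polynomial $v$ has at most $\nu$ roots, so it has none in one of the intervals $J_i$. Hence $|v|\ge1/g$ on $J_g$ for infinitely many $g$. By (11), $y'\in E_g$ for each such $g$. The Borel–Cantelli lemma now shows that the dominated points of $Q$ form a null set. □

Since $f$ is the identity, the conclusion of Theorem 4.3 fails at every nondominated point of this example. If any $n$ of the cones had a common nonzero element, Helly's theorem would give a common direction, and no point of $U$ would be nondominated.

## 6 Conclusions

For closed-graph structures built from closed convex cones inside one closed convex pointed cone, the common direction used in earlier work is the last member of a hierarchy of intersection conditions. Intersections of $r$ cones at a time are necessary and sufficient for the multiplier rule to hold, in every problem, outside a set of topological dimension at most $n-r$. Pairwise intersections already give the rule $\mathcal H^{n-1}$-almost everywhere on the nondominated set.

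We have not determined whether the exceptional set in Theorem 4.2 can be nonempty, since our closed-graph counterexamples use nonconvex values. Infinite-dimensional image spaces also remain to be studied.

## References

1. Yu, P.L.: Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives. J. Optim. Theory Appl. 14, 319–377 (1974)
2. Bao, T.Q., Mordukhovich, B.S.: Necessary nondomination conditions in set and vector optimization with variable ordering structures. J. Optim. Theory Appl. 162, 350–370 (2014)
3. Bao, T.Q.: Extremal systems for sets and multifunctions in multiobjective optimization with variable ordering structures. Vietnam J. Math. 42, 579–593 (2014)
4. Eichfelder, G., Ha, T.X.D.: Optimality conditions for vector optimization problems with variable ordering structures. Optimization 62, 597–627 (2013)
5. Bao, T.Q., Huerga, L., Jiménez, B., Novo, V.: Necessary conditions for nondominated solutions in vector optimization. J. Optim. Theory Appl. 186, 826–842 (2020)
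6. Durea, M., Strugariu, R., Tammer, C.: On set-valued optimization problems with variable ordering structure. J. Global Optim. 61, 745–767 (2015)
7. Durea, M., Günther, C., Strugariu, R., Tammer, C.: Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure. arXiv:2503.06681 (2025)
8. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation. I. Basic Theory. Springer, Berlin (2006)
9. Deutsch, F., Kenderov, P.: Continuous selections and approximate selection for set-valued mappings and applications to metric projections. SIAM J. Math. Anal. 14, 185–194 (1983)
10. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)
11. Alexandroff, P.: Dimensionstheorie. Ein Beitrag zur Geometrie der abgeschlossenen Mengen. Math. Ann. 106, 161–238 (1932)
12. Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)
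13. Cellina, A.: Approximation of set valued functions and fixed point theorems. Ann. Mat. Pura Appl. 82, 17–24 (1969)
14. Horn, A.: Some generalizations of Helly's theorem on convex sets. Bull. Amer. Math. Soc. 55, 923–929 (1949)
15. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
16. Chang, A., Csörnyei, M., Héra, K., Keleti, T.: Small unions of affine subspaces and skeletons via Baire category. Adv. Math. 328, 801–821 (2018)
17. Falconer, K.J.: Sets with prescribed projections and Nikodym sets. Proc. London Math. Soc. (3) 53, 48–64 (1986)
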